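# The Price of Stable Many-to-Many Matching in Sparsity Controlled Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity controlled optimal transport matches two point clouds while allowing each source at most $\rho^s$ partners and each target at most $\rho^t$. This paper studies how stable such a matching can be in the worst case, whatever the solver or regularizer. Consider two uniform clouds of $n$ points in the unit ball of $\mathbb R^d$, and let $\rho=\min\{\rho^s,\rho^t\}$. For the squared Euclidean cost and $n\ge 2^{d+4}\rho$, every rule that respects the marginals and budgets either exceeds the optimal cost by $\Omega(\min\{1,d/\rho\})$ on some input, or moves that much mass under arbitrarily small perturbations. A Lipschitz rule attains this order. We also find the leading constant for the worst $1$-Lipschitz cost with values in $[0,1]$, over all norms. When $d\to\infty$, $d=o(\rho)$ and $\rho=o(n)$, the least worst-case excess cost of a continuous rule is $(1+o(1))\,d\,(1/\rho^s+1/\rho^t)$.

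## I. Introduction

Matching the points of two data sets is a basic step in registration, retrieval and resource allocation. When a point may have several partners, one usually wants to cap their number. One also wants stability, since a tiny error in the data should not rearrange the matching.

Optimal Transport (OT) can deliver either property. For two uniform clouds of equal size, some optimal plan is a scaled permutation matrix. It meets every cap, but it jumps as the points move. Strongly convex regularization [2]–[4] gives a continuous plan of almost optimal cost, but it does not cap the number of partners.

Liu et al. [1] combine row and column budgets with such a regularizer in a method called SCOTM. They motivate it by the brittleness of matchings extracted from ordinary plans, and they observe robustness to deleted points in an experiment. Their theorems concern feasibility, priorities and first-order optimality. Can a stability guarantee be added, perhaps after changing the regularizer or the solver?

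This paper shows that such a guarantee has an unavoidable price. The lower bounds move each point away from its current partners and apply Brouwer's theorem to find an input on which the solver has failed to catch up. The upper bound trims a regularized plan and then restores its marginals continuously. For uniform clouds of $n$ points each in a unit ball of $\mathbb R^d$, with $\rho=\min\{\rho^s,\rho^t\}$, we obtain three results.

1. For the squared Euclidean cost and $n\ge2^{d+4}\rho$, the worst-case excess cost and the largest jump of any rule sum to $\Omega(\min\{1,d/\rho\})$. Even on a line, no fixed budget makes both vanish as $n$ grows.
2. For every $1$-Lipschitz cost with values in $[0,1]$, there is a Lipschitz rule with exact marginals, exact budgets and excess cost $O(d/\rho)$.
3. For the worst such cost, the price of continuity is $(1+o(1))\,d\,(1/\rho^s+1/\rho^t)$ when $d\to\infty$, $d=o(\rho)$ and $\rho=o(n)$. The row budget and the column budget are thus paid for separately.

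Section II reviews the background. Section III states the bounds, which also cover clouds of unequal sizes. Section IV combines them and applies them to SCOTM. All proofs are in the appendix.

## II. Preliminary and Related Work

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. For matrices, $\|T\|_1=\sum_{ij}|T_{ij}|$, and $\|T\|_F$ is the Frobenius norm. The entrywise product is $\odot$, and $e_k$ is the $k$th coordinate vector.

There are $m$ sources and $n$ targets, and $N=m+n$. Their masses are strictly positive probability vectors $a$ and $b$. The set $\Pi(a,b)$ consists of the nonnegative $m\times n$ matrices with row sums $a$ and column sums $b$.

### B. Many-to-many Matching by Optimal Transport

Fix positive integers $\rho^s\le n$ and $\rho^t\le m$, and put $\rho=\min\{\rho^s,\rho^t\}$. Let $\Omega_{\rho^s,\rho^t}$ be the set of nonnegative matrices with at most $\rho^s$ non-zero entries in each row and at most $\rho^t$ in each column.

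**SCOTM.** Given a cost matrix $C$, a weight $\gamma\ge 0$ and $q\in[0,1)$, the problem of [1] is
$$
\min_{T\in\Pi(a,b)\cap\Omega_{\rho^s,\rho^t}}\ G(T):=\langle C,T\rangle-\gamma H_q(T).\tag{1}
$$
Here $H_q$ is the deformed $q$-entropy [4]. On $\Pi(a,b)$ it equals
$$
H_q(T)=\text{const}-\frac{\sum_{ij}T_{ij}^{2-q}}{(2-q)(1-q)}.\tag{2}
$$

**The north-west corner plan.** Let $a'$ and $b'$ be positive vectors with the same sum. Cut an interval of that length into consecutive pieces of lengths $a'_i$, and separately into pieces of lengths $b'_j$. The entry $\mathrm{NW}(a',b')_{ij}$ is the length of the overlap of the $i$th piece of the first kind with the $j$th piece of the second. This classical plan has marginals $a'$ and $b'$ [5].

### C. Further Related Work

**Sparsity and continuity.** Liu, Puigcerver and Blondel [6] constrain the columns of a plan. They note that their convex relaxation can violate the constraint at ties. Sander et al. [7] construct differentiable sparse relaxations of the top-$k$ operator, and Tran Huu et al. [8] analyze the discontinuities of top-$k$ routing. These works study particular operators, whereas our lower bounds apply to all rules.

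**Impossibility of continuous selection.** The closest lower bounds that we know are the following two. Kumabe and Yoshida [9] observe that deterministic approximation algorithms with integral outputs, including matchings, must be discontinuous. That argument does not apply to fractional plans, which can pass continuously from one matching to another. Dym, Lawrence and Siegel [10] prove that point clouds in dimension at least two have no continuous canonical ordering, and they bound the support size of continuous weighted substitutes. Neither work bounds transport cost under per-point budgets, and we know of no earlier bound of this kind.

**Borrowed techniques.** Topological lower bounds for continuous selection are standard in nonlinear approximation [11]. Smoothing a map with small jumps before applying a fixed point theorem goes back to Klee [12]. We also use Marton's transportation inequality [13]. Our random perturbation follows the idea of the isolation lemma [14].

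## III. Methodology

We first define the two quantities to be traded off. We then give the lower bounds and the algorithm that matches them.

### A. Problem Formulation

Let $\mathcal B$ be the closed unit ball of a norm on $\mathbb R^d$. A cost $c:\mathcal B\times\mathcal B\to[0,1]$ is *admissible* if it is $1$-Lipschitz in each argument. Two examples, on the Euclidean ball and the cube respectively, are
$$
c_2(x,y)=\tfrac14\|x-y\|_2^2,\qquad c_\infty(x,y)=\big[\|x-y\|_\infty-1\big]_+ .
$$

An input is a tuple $Z=(x_1,\dots,x_m,y_1,\dots,y_n)\in\mathcal B^N$. The distance between two inputs is the largest displacement of a point. We put
$$
C(Z)_{ij}=c(x_i,y_j),\qquad \ell_Z(T)=\langle C(Z),T\rangle,\qquad \mathrm{OPT}(Z)=\min_{T\in\Pi(a,b)}\ell_Z(T).
$$

**Definition III.1.** A *matching rule* is any map $A:\mathcal B^N\to\Pi(a,b)\cap\Omega_{\rho^s,\rho^t}$. Its *excess cost* and its *jump* are
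$$
\begin{aligned}
\operatorname{exc}(A)&=\sup_Z\big\{\ell_Z(A(Z))-\mathrm{OPT}(Z)\big\},\\
\operatorname{jump}(A)&=\lim_{t\downarrow0}\ \sup_{\operatorname{dist}(Z,Z')\le t}\|A(Z)-A(Z')\|_1 .
\end{aligned}
$$

No computational restriction is imposed. By compactness, $\operatorname{jump}(A)=0$ exactly when $A$ is continuous.

The benchmark $\mathrm{OPT}$ ignores the budgets. For uniform marginals with $m=n$, Birkhoff's theorem shows that it is also the optimum under the budgets.

The bounds depend on the *loads*
$$
\lambda^s=\frac{\max_i a_i}{\rho^s\min_j b_j},\qquad
\lambda^t=\frac{\max_j b_j}{\rho^t\min_i a_i},\qquad
\Lambda=\lambda^s+\lambda^t .
$$
For uniform marginals, $\lambda^s=n/(m\rho^s)$ and $\lambda^t=m/(n\rho^t)$. The feasibility conditions of [1, Theorem III.1] then read $\lambda^s\le1-1/\rho^s$ and $\lambda^t\le1-1/\rho^t$. So feasibility allows loads close to one. As we show next, stability and accuracy together can require loads much smaller than $1/d$.

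### B. Lower Bounds

The mechanism is already visible for a single source.

**Example III.2.** Let $d=1$ and $\rho^s<n$, and let $A$ be continuous. Fix the sources, with $x_1=1$, and take a small $\eta>0$. The map
$$
y\mapsto\big(1-2\min\{1,A(x,y)_{1j}/\eta\}\big)_{j\in[n]}
$$
has a fixed point in $[-1,1]^n$. At that input, the first source sends all but at most $\rho^s\eta$ of its mass to targets at $-1$. Yet at least $n-\rho^s$ targets lie exactly at $x_1$.

Each coordinate of the targets can be used in this way against about $n/\rho^s$ sources. Each coordinate of the sources can simultaneously be used against about $m/\rho^t$ targets. The two losses add.

**Theorem III.3.** *Let the marginals be uniform, let the cost be $c_\infty$, and assume $d\ge2$ and $d\Lambda\le1$. Every continuous matching rule satisfies*
$$
\operatorname{exc}(A)\ \ge\ (d-1)\Big((1-d\Lambda)\Lambda-\frac1m-\frac1n\Big).
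$$

This construction does not transfer directly to the Euclidean ball, where a target can move only $1/\sqrt d$ in all coordinates at once. The next theorem recovers the full factor $d$ by a different construction. It also covers discontinuous rules.

**Theorem III.4.** *Let the marginals be uniform, let the cost be $c_2$, and assume $d\ge1$ and $n\ge2^{d+4}\rho^s$. Every matching rule satisfies*
$$
\operatorname{exc}(A)+\operatorname{jump}(A)\ \ge\ \frac{\min\{1,d\lambda^s\}}{1800}.
$$
*By symmetry, the bound holds with $\lambda^t$ in place of $\lambda^s$ if $m\ge2^{d+4}\rho^t$.*

In the proof, each target moves in a prescribed subspace. The subspace is large enough for the target to turn away from its partners. It is small enough that the targets remain spread out whatever the rule does, so a good plan still exists.

### C. Optimization

The following algorithm has a parameter $\varepsilon\in(0,1/4]$, the fraction of each budget that is reserved for restoring the marginals.

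> **Algorithm 1: Perturb, trim and complete.**
>
> **Setup.** Put $Q=(21N^4)^{\lceil3/\varepsilon\rceil}$, $\nu=1/(NQ)$ and $\delta=2\Lambda/\varepsilon$. Draw one matrix $P$ with independent entries, uniform on $\{\nu,2\nu,\dots,Q\nu\}$. The same $P$ is used for every input $Z$.
>
> 1. **Perturb.** Compute
> $$R=\operatorname*{arg\,min}_{T\in\Pi(a,b)}\ \langle C(Z)+P,T\rangle+\tfrac\nu2\|T\|_F^2 .$$
> 2. **Trim.** Let $\theta_i$ be the $(\lfloor(1-\varepsilon)\rho^s\rfloor+1)$th largest entry of row $i$ of $R$. Let $\theta'_j$ be the $(\lfloor(1-\varepsilon)\rho^t\rfloor+1)$th largest entry of column $j$. Set
> $$S_{ij}=\big[R_{ij}-\max\{\theta_i,\theta'_j\}\big]_+ .$$
> 3. **Complete.** Put $a'=a-(1-\delta)S\mathbf 1$ and $b'=b-(1-\delta)S^\top\mathbf 1$. Output
> $$(1-\delta)S+\mathrm{NW}(a',b').$$

**Trimming.** With high probability, the perturbation ensures that on every input only a few rows and columns of $R$ are crowded. Subtracting an order statistic enforces the budgets on these rows and columns continuously.

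**Completing.** The factor $1-\delta$ leaves every point at least a $\delta$ fraction of its mass. The last step therefore cannot join one large remainder to many tiny ones.

**Theorem III.5.** *Let the marginals be arbitrary positive probability vectors, and let $c$ be admissible. Assume $\rho\ge4d/\varepsilon$ and $\Lambda\le\varepsilon/2$, and put*
$$
B=\big((1+6\varepsilon)d+4/\varepsilon\big)\Lambda .
$$
*For every $P$, Algorithm 1 is a matching rule with Lipschitz constant $N^{O(1/\varepsilon)}$. With probability at least $1-1/N$ over $P$, both of the following hold.*

1. *Its excess cost is at most $B$.*
2. *For each $h>0$, ordering the rows and columns in Step 3 according to the input gives a matching rule with jump at most $2B$ and excess cost at most*
$$
\frac2N+2h+2\Big(1+\frac4h\Big)^{4d}\max\{\|a\|_\infty,\|b\|_\infty\}.
$$

For fixed rational $\varepsilon$ and rational costs and marginals, Algorithm 1 runs in polynomial time, since Step 1 is a convex quadratic program [15].

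**Remark.** The lower bounds depend on the budgets being imposed on individual points. With high probability, the plan $R$ of Step 1 is continuous, has excess cost at most $2/N$, and never has more than $3dN$ non-zero entries in total (Appendix C). Theorem III.4 gives a positive loss even when the budgets allow far more entries than that.

## IV. Consequences

For a cost $c$, let $E^*(c)$ be the infimum of $\operatorname{exc}(A)$ over continuous matching rules.

### A. The Optimal Rate

**Corollary IV.1.** *For uniform marginals with $m=n\ge2^{d+4}\rho$ and the cost $c_2$,*
$$
\frac{\min\{1,d/\rho\}}{1800}\ \le\ \inf_A\{\operatorname{exc}(A)+\operatorname{jump}(A)\}\ \le\ E^*(c_2)\ \le\ \min\{1,37d/\rho\}.
$$
*The last bound is achieved by a Lipschitz rule for every admissible cost and every size $m=n$. For fixed $d$ and budgets, there are also rules with jump at most $74d/\rho$ whose excess cost tends to zero as $n\to\infty$.*

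The price can thus be paid in cost or in stability, and its order is the same in both cases.

### B. The Leading Constant

**Corollary IV.2.** *Let the marginals be uniform. Suppose that $d\to\infty$, $d/\rho\to0$, $d\Lambda\to0$ and $1/m+1/n=o(\Lambda)$. Then*
$$
\sup_c E^*(c)=(1+o(1))\,d\Lambda,
$$
*where the supremum is over all norms and admissible costs. It is attained asymptotically by $c_\infty$.*

For $m=n$, the assumptions reduce to $d\to\infty$, $d=o(\rho)$ and $\rho=o(n)$. With equal budgets, the price is asymptotically $2dn/(\rho n)$: the number of input coordinates divided by the number of permitted matches.

### C. Solvers for SCOTM

**Corollary IV.3.** *Let the marginals be uniform with $m=n\ge2^{d+4}\rho$, and let the cost be $c_2$. If a matching rule $A$ solves (1) to additive accuracy $\zeta$ on every input, then*
$$
\operatorname{jump}(A)+\zeta\ \ge\ \frac{\min\{1,d/\rho\}}{1800}-\gamma\,n^{q-1}\ln\rho .
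$$
*Conversely, some continuous rule has accuracy $\zeta\le37d/\rho+\gamma n^{q-1}\ln\rho$.*

For fixed $q<1$, $\gamma$ and $\rho$, the term due to the regularizer vanishes as $n$ grows.

The first-order condition of [1, Definition III.4] asks for $\langle\nabla G(T),T'-T\rangle\ge0$ for every feasible $T'$. Since $G$ is convex, a rule whose outputs meet this condition has $\zeta=0$. For large $n$, that optimality guarantee is therefore incompatible with jumps of order smaller than $\min\{1,d/\rho\}$.

## Conclusion

For large uniform clouds of equal size under the squared Euclidean cost, requiring both matching budgets and continuity costs $\Theta(\min\{1,d/\rho\})$. For the worst admissible cost, in the regime $1\ll d\ll\rho\ll n$, the row and column budgets contribute $d/\rho^s$ and $d/\rho^t$ to first order.

These are worst-case statements, and they do not say how often typical data lie near a jump. The Lipschitz constant of Algorithm 1 is polynomial for fixed $\varepsilon$, but it is large. The rate for the squared Euclidean cost when $d$ is much larger than $\log(n/\rho)$ remains open.

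## Appendix

We use one elementary fact twice. A nonnegative matrix with row sums at most $a$ and column sums at most $b$ extends to a plan in $\Pi(a,b)$: add the normalized product of the two remainders, if they are non-zero.

### A. Proof of Theorem III.3

Put $K=d-1$ and $\tau=d\Lambda$, and define
$$
g^s=\Big\lfloor\frac{(1-\tau)n}{\rho^s}\Big\rfloor,\quad
g^t=\Big\lfloor\frac{(1-\tau)m}{\rho^t}\Big\rfloor,\quad
\alpha^s=\frac{Kg^s}m,\quad \alpha^t=\frac{Kg^t}n .
$$
Then
$$
K\Big((1-\tau)\Lambda-\frac1m-\frac1n\Big)\le\alpha^s+\alpha^t\le\tau\le1.\tag{3}
$$

**The inputs.** Choose disjoint groups $\mathcal I_1,\dots,\mathcal I_K$ of $g^s$ sources each, and disjoint groups $\mathcal J_1,\dots,\mathcal J_K$ of $g^t$ targets each. Place the sources of $\mathcal I_k$ at $-e_k-e_d$ and the targets of $\mathcal J_k$ at $-e_k+e_d$.

Call all other points *mobile*. Mobile sources range over $[0,1]^K\times\{1\}$, and mobile targets range over $[0,1]^K\times\{-1\}$. Then
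$$
c_\infty(x_i,y_j)=
\begin{cases}
y_{jk},& i\in\mathcal I_k,\ j\text{ mobile},\\
x_{ik},& i\text{ mobile},\ j\in\mathcal J_k,\\
1,&\text{otherwise.}
\end{cases}
$$

**The rule has cost almost one.** Fix $\eta>0$. For $T=A(Z)$, put
$$
w_{jk}=\sum_{i\in\mathcal I_k}T_{ij},\qquad w'_{ik}=\sum_{j\in\mathcal J_k}T_{ij}.
$$
These are continuous in the mobile coordinates, which range over a cube. Brouwer's theorem gives an input $Z$ at which all mobile points satisfy
$$
y_{jk}=\min\{1,w_{jk}/\eta\},\qquad x_{ik}=\min\{1,w'_{ik}/\eta\}\qquad(k\in[K]).
$$
Since $w(1-\min\{1,w/\eta\})\le\eta$ for $w\ge0$, we have $\ell_Z(T)\ge1-KN\eta$.

**A better plan exists.** The group $\mathcal I_k$ has at most $\rho^sg^s\le(1-\tau)n$ partners in $T$. Hence at least $(\tau-\alpha^t)n\ge\alpha^sn$ mobile targets have $y_{jk}=0$.

For each $k$, spread the mass of every source in $\mathcal I_k$ evenly over these targets. This ships total mass $\alpha^s$ at zero cost, and no target receives more than $1/n$. In the same way, serve the targets of every $\mathcal J_k$ from mobile sources at zero cost.

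The two partial plans use disjoint rows and disjoint columns. Extending their sum gives $\mathrm{OPT}(Z)\le1-\alpha^s-\alpha^t$. Thus
$$
\operatorname{exc}(A)\ge\alpha^s+\alpha^t-KN\eta .
$$
Let $\eta\to0$ and apply (3). ∎

### B. Proof of Theorem III.4

We first extend the fixed point argument to rules with jumps.

**Lemma B.1.** *Fix a matching rule $A$ and the sources $x$. Let $\mathcal Y\subseteq\mathcal B^n$ be non-empty, compact and convex, and let $\Phi:\mathbb R_+^{m\times n}\to\mathcal Y$ be continuous. For every $\eta>0$, there are $y\in\mathcal Y$ and a nonnegative matrix $S$, with at most $2\rho^s$ non-zero entries in each row, such that*
$$
y=\Phi(S),\qquad \|S-A(x,y)\|_1\le2(\operatorname{jump}(A)+\eta).
$$

*Proof.* Write $A(y)$ for $A(x,y)$. Choose $t>0$ so that inputs within distance $t$ have outputs within distance $\operatorname{jump}(A)+\eta$. Take a finite $t/2$-net $\{y^p\}$ of $\mathcal Y$. Let $\tilde A(y)$ be the average of the matrices $A(y^p)$ with weights proportional to $[t-\operatorname{dist}(y,y^p)]_+$. Then $\tilde A$ is continuous, and
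$$
\|\tilde A(y)-A(y)\|_1\le\operatorname{jump}(A)+\eta .
$$

Let $\theta_i(y)$ be the $(2\rho^s+1)$th largest entry of row $i$ of $\tilde A(y)$, or zero if $n\le2\rho^s$. Put $S(y)_{ij}=[\tilde A(y)_{ij}-\theta_i(y)]_+$. This matrix is continuous in $y$ and has the required sparsity.

Let $\Delta_i$ be the $\ell_1$ distance between the $i$th rows of $\tilde A(y)$ and $A(y)$. If $\theta_i>0$, at least $\rho^s+1$ entries of size at least $\theta_i$ lie outside the support of that row of $A(y)$. Hence $(\rho^s+1)\theta_i\le\Delta_i$.

Outside the support, passing from $\tilde A$ to $S$ can only reduce the error. On the support, it adds at most $\rho^s\theta_i\le\Delta_i$. Summing over the rows gives the stated distance bound for every $y$. Finally, apply Brouwer's theorem to $y\mapsto\Phi(S(y))$. ∎

We use Marton's inequality [13] in the following form.

**Fact B.2.** *Let $\pi$ be a distribution on $\{\pm1\}^D$ whose relative entropy with respect to the uniform distribution is at most $H$, in natural logarithms. Then $\pi$ can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{DH/2}$.*

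**Step 1: parameters.** If $d\ge4$, put $K=\lfloor d/4\rfloor$ and $D=4K$. If $d\le3$, put $K=D=1$. In both cases $D\le d$ and $K\ge d/7$.

We work in the first $D$ coordinates, divided into $K$ equal blocks. For $v\in\mathbb R^K$, let $\bar v\in\mathbb R^D$ equal $v_k$ throughout block $k$.

Let $n'$ be the largest multiple of $2^D$ not exceeding $n$. Then $n'\ge15n/16$. A feasible plan has a non-zero entry in every column, so $m\ge n/\rho^s\ge2^{d+4}$. Therefore
$$
r_0=\min\Big\{\frac m2,\frac{nK}{16\rho^s}\Big\}\ge2^D .
$$
Let $r$ be the largest multiple of $2^D$ not exceeding $r_0$, and put $\alpha=r/m$. Since $r\ge r_0/2$,
$$
\frac{\min\{1,d\lambda^s\}}{224}\le\alpha\le\frac12,\qquad
2\rho^sr\le\frac{nK}8\le\frac2{15}\,n'K.\tag{4}
$$

**Step 2: the inputs.** For $i\le r$, put $x_i=\xi_i/\sqrt D$, where the $\xi_i$ run through $\{\pm1\}^D$ with equal multiplicities. Place all other sources at the origin.

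For $j\le n'$, choose $\sigma_j\in\{\pm1\}^D$, again with equal multiplicities. Let
$$
y_j=\frac{\sigma_j\odot\bar v_j}{\sqrt D},\qquad v_j\in[-1,1]^K .
$$
Place all other targets at the origin. These configurations of targets form a compact convex set $\mathcal Y\subseteq\mathcal B^n$.

For $i\le r$ and $j\le n'$, there are fixed vectors $g_{ij}\in\mathbb R^K$ with $\langle x_i,y_j\rangle=\langle g_{ij},v_j\rangle$. Write
$$
V(T)=\sum_{ij}T_{ij}\langle x_i,y_j\rangle .
$$
On $\Pi(a,b)$, the cost $\ell_Z(T)$ equals $-V(T)/2$ plus a term that does not depend on $T$.

**Step 3: the fixed point.** Fix $\eta>0$. Consider all triples $j\in[n']$, $\mathcal I\subseteq[r]$, $\mathcal K\subseteq[K]$ with $|\mathcal K|>|\mathcal I|$, allowing $\mathcal I=\emptyset$. For each triple, the restrictions to $\mathcal K$ of the vectors $g_{ij}$, $i\in\mathcal I$, span a proper subspace of $\mathbb R^{\mathcal K}$.

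There are finitely many triples. We can therefore choose $p\in(0,\eta)^K$ and $\mu>0$ such that, for every triple, the restriction of $p$ to $\mathcal K$ has $\ell_\infty$ distance at least $\mu$ from that subspace. In particular, $p_k\ge\mu$ for all $k$.

Define $\Phi(S)\in\mathcal Y$ by
$$
w_j=\sum_{i\le r}S_{ij}\,g_{ij},\qquad
v_{jk}=\max\Big\{-1,\ \min\Big\{1,\frac{p_k-w_{jk}}\mu\Big\}\Big\}.
$$
Take $y$ and $S$ from Lemma B.1, and put $Z=(x,y)$ and $T=A(Z)$.

Since $v_{jk}(p_k-w_{jk})\ge0$, we have $v_{jk}w_{jk}\le v_{jk}p_k\le\eta$. Hence $V(S)=\sum_j\langle w_j,v_j\rangle\le nK\eta$. As $|\langle x_i,y_j\rangle|\le1$, it follows that
$$
V(T)\le nK\eta+2(\operatorname{jump}(A)+\eta).\tag{5}
$$

Let $k_j$ be the number of $i\le r$ with $S_{ij}>0$. By (4),
$$
\sum_{j\le n'}k_j\le\tfrac2{15}n'K.\tag{6}
$$
At most $k_j$ coordinates satisfy $|p_k-w_{jk}|<\mu$. Otherwise these coordinates, together with $\mathcal I=\{i\le r:S_{ij}>0\}$, would contradict the choice of $p$ and $\mu$. All other coordinates have $|v_{jk}|=1$, so
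$$
\frac1{n'K}\sum_{j\le n'}\sum_{k\le K}|v_{jk}|\ge\frac{13}{15}.\tag{7}
$$

**Step 4: a well correlated coupling.** We construct a coupling of a uniform $j\in[n']$ and a uniform $\xi\in\{\pm1\}^D$ such that
$$
\mathbb E\,\big\langle\xi/\sqrt D,\,y_j\big\rangle\ge\tfrac14.\tag{8}
$$

If $d\le3$, take $\xi=\sigma_j$, so that the inner product is $v_j$. When $k_j=0$, we have $w_j=0$ and $v_j=1$. By (6), this happens with probability at least $13/15$. The expectation is therefore at least $11/15$.

If $d\ge4$, let $s_j\in\{\pm1\}^K$ be the sign vector of $v_j$, with the sign of zero taken as $1$. Put $z_j=\sigma_j\odot\bar s_j$. Each value of $z_j$ is compatible with at most $2^K$ values of $\sigma_j$, and $\sigma_j$ is uniform. So each value of $z_j$ has probability at most $2^{K-D}$, and the law of $z_j$ has relative entropy at most $K\ln2$.

Fact B.2 couples $z_j$, and hence $j$, with a uniform $\xi$ so that the Hamming distance satisfies
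$$
\mathbb E\,d_H(\xi,z_j)\le D\sqrt{(\ln 2)/8}.
$$
Moreover,
$$
\big\langle\xi/\sqrt D,y_j\big\rangle=\frac1D\sum_{l\le D}\xi_l\,z_{jl}\,|\bar v_{jl}|
\ \ge\ \frac1K\sum_{k\le K}|v_{jk}|-\frac{2\,d_H(\xi,z_j)}D .
$$
By (7), the expectation is at least $13/15-\sqrt{(\ln2)/2}>0.27$. This proves (8).

**Step 5: comparison.** Given $\xi$, choose $i\le r$ uniformly among the indices with $\xi_i=\xi$. Multiply the joint law of $(i,j)$ by $\alpha$. The resulting matrix has row sums $1/m$ for $i\le r$, and its column sums are at most $\alpha/n'\le1/n$.

Extend it to $T'\in\Pi(a,b)$. The extension uses only sources at the origin, so (8) gives $V(T')\ge\alpha/4$. By (5),
$$
\operatorname{exc}(A)\ge\frac{V(T')-V(T)}2\ge\frac\alpha8-\operatorname{jump}(A)-\Big(1+\frac{nK}2\Big)\eta .
$$
Let $\eta\to0$ and use (4), noting that $8\cdot224<1800$. ∎

### C. Proof of Theorem III.5

Put $\kappa=d+1+\lceil\varepsilon d\rceil$. Then
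$$
d+2\le\kappa\le\min\{3d,\ (1+\varepsilon)d+2\}.
$$

**Lemma C.1.** *With probability at least $1-1/N$, the following holds for all inputs $Z$ and all $\mathcal I\subseteq[m]$, $\mathcal J\subseteq[n]$. The matrix $R$ has at most $\kappa(|\mathcal I|+|\mathcal J|)$ non-zero entries in $\mathcal I\times\mathcal J$.*

*Proof.* The optimality conditions for Step 1 give multipliers $u_i,v_j$ such that
$$
u_i+v_j-C(Z)_{ij}-P_{ij}=\nu R_{ij}\in(0,\nu]\qquad\text{whenever }R_{ij}>0 .
$$
Fix a $\nu$-net of $\mathcal B$ with at most $(3/\nu)^d$ points.

Suppose that the conclusion fails for sets with $|\mathcal I|+|\mathcal J|=s$. Round these $s$ points to the net, and let $\tilde C$ denote the resulting costs. Each cost changes by at most $2\nu$. So there is a set $F\subseteq\mathcal I\times\mathcal J$ of $\kappa s$ pairs on which
$$
|u_i+v_j-\tilde C_{ij}-P_{ij}|\le3\nu.\tag{9}
$$
The number of choices for $\mathcal I$, $\mathcal J$, $F$ and the rounded points is at most $N^sN^{2\kappa s}(3NQ)^{ds}$.

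Fix one choice. View $F$ as a bipartite graph, fix a spanning forest, and condition on the entries of $P$ on that forest. At least $(\kappa-1)s$ edges remain, and each closes an even cycle of length at most $s$ with the forest.

In the alternating sum around such a cycle, the multipliers cancel. Thus (9) confines the entry of $P$ on the closing edge to an interval of length $6s\nu$ that is determined by the conditioning. This event has probability at most $(6s+1)/Q\le7N/Q$, independently for the different closing edges.

The failure probability is therefore at most $\sum_{s\ge1}\beta^s$, where
$$
\beta=N^{1+2\kappa}(3NQ)^d(7N/Q)^{\kappa-1}=3^d\,7^{\kappa-1}N^{3\kappa+d}\,Q^{-\lceil\varepsilon d\rceil}.
$$
Since $\lceil3/\varepsilon\rceil\lceil\varepsilon d\rceil\ge3d\ge\kappa$, we have $Q^{\lceil\varepsilon d\rceil}\ge(21N^4)^\kappa$. Hence $\beta\le N^{d-\kappa}\le N^{-2}$, and the sum is at most $1/N$. ∎

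**Feasibility.** We have $0\le S\le R$ and $0<\delta\le1$. Therefore
$$
\delta a_i\le a'_i\le a_i,\qquad\delta b_j\le b'_j\le b_j ,
$$
and the output lies in $\Pi(a,b)$.

Each row of $S$ has at most $(1-\varepsilon)\rho^s$ non-zero entries. If a row of $\mathrm{NW}(a',b')$ has $k$ non-zero entries, its interval contains at least $k-2$ whole column intervals. Hence
$$
k\le2+\frac{\max_ia_i}{\delta\min_jb_j}=2+\frac{\lambda^s\rho^s}\delta\le2+\frac{\varepsilon\rho^s}2\le\varepsilon\rho^s ,
$$
where the last step uses $\varepsilon\rho^s\ge4$. The row budgets hold, and the column budgets follow symmetrically. This argument is valid for any ordering in Step 3.

**Lipschitz continuity.** The matrix $R$ is the Euclidean projection of $-(C(Z)+P)/\nu$ onto $\Pi(a,b)$. It is therefore $1/\nu$-Lipschitz in $C(Z)$ for the Frobenius norm. The map $Z\mapsto C(Z)$ is $2$-Lipschitz entrywise, and order statistics are $1$-Lipschitz for the maximum norm.

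If $\hat a_i$ and $\hat b_j$ denote the partial sums of $a'$ and $b'$, then
$$
\mathrm{NW}(a',b')_{ij}=\big[\min\{\hat a_i,\hat b_j\}-\max\{\hat a_{i-1},\hat b_{j-1}\}\big]_+ .
$$
The composition of these maps has Lipschitz constant $N^{O(1)}/\nu=N^{O(1/\varepsilon)}$.

**Proof of part 1.** Assume the conclusion of Lemma C.1. The entries of $P$ lie in $[0,1/N]$, and every plan has Frobenius norm at most one. Comparing $R$ with an optimal plan gives
$$
\ell_Z(R)\le\mathrm{OPT}(Z)+\frac1N+\frac\nu2\le\mathrm{OPT}(Z)+\frac2N.\tag{10}
$$

Let $\mathcal I=\{i:\theta_i>0\}$. Each of these rows of $R$ has more than $(1-\varepsilon)\rho^s$ non-zero entries. Since $\kappa\le3d\le\varepsilon\rho^s$, Lemma C.1 gives
$$
(1-\varepsilon)\rho^s|\mathcal I|\le\kappa(|\mathcal I|+n)\le\varepsilon\rho^s|\mathcal I|+\kappa n .
$$
As $n\le1/\min_jb_j$, these rows have total mass at most $\kappa\lambda^s/(1-2\varepsilon)$. Likewise, the columns with $\theta'_j>0$ have total mass at most $\kappa\lambda^t/(1-2\varepsilon)$. Outside these rows and columns, $S=R$.

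For $\varepsilon\le1/4$ we have $\kappa/(1-2\varepsilon)\le(1+6\varepsilon)d+4$. It follows that
$$
\|\mathrm{NW}(a',b')\|_1=1-(1-\delta)\|S\|_1\le\delta+\frac{\kappa\Lambda}{1-2\varepsilon}\le B-\Lambda.\tag{11}
$$
Also $\Lambda\ge1/m+1/n\ge4/N$, because $\rho^s\le n$ and $\rho^t\le m$.

Costs lie in $[0,1]$ and $S\le R$, so the output costs at most $\ell_Z(R)+\|\mathrm{NW}(a',b')\|_1$. By (10) and (11), this is at most $\mathrm{OPT}(Z)+B$.

**Proof of part 2.** For any choice of orderings, the term $(1-\delta)S$ is continuous, and the other term has mass at most $B$ by (11). So the jump is at most $2B$. It remains to choose the orderings.

Put $\omega=\max\{\|a\|_\infty,\|b\|_\infty\}$. Partition $\mathcal B$ into $M\le(1+4/h)^d$ cells of diameter at most $h$. The matrix $U=R-(1-\delta)S$ is nonnegative and has marginals $a'$ and $b'$. Call an ordered pair of cells $(p,p')$ a *class*, and let $\pi_{pp'}$ be the mass that $U$ sends from cell $p$ to cell $p'$.

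For each cell $p$, lay out its sources as consecutive half-open intervals of lengths $a'_i$. Cut the same stretch into half-open segments of lengths $\pi_{pp'}$. Assign each source to the class whose segment contains the left endpoint of its interval. The source mass assigned to $(p,p')$ is then within $\omega$ of $\pi_{pp'}$.

Assign the targets of each cell $p'$ to the classes $(p,p')$ in the same way. In Step 3, sort both sources and targets by class, using one common order of the classes.

We now have three partitions of $[0,\|U\|_1]$ into $M^2$ consecutive pieces: by source class, by target class, and by the lengths $\pi_{pp'}$. Each breakpoint of the first two lies within $M^2\omega$ of the corresponding breakpoint of the third. Hence the three class labels agree outside a set of length at most $2M^4\omega$.

Where the labels agree and equal $(p,p')$, the north-west corner plan joins a source in cell $p$ to a target in cell $p'$. Any two costs between these cells differ by at most $2h$. Therefore
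$$
\ell_Z(\mathrm{NW}(a',b'))\le\ell_Z(U)+2h+2M^4\omega .
$$
Adding $(1-\delta)\ell_Z(S)$ and applying (10) completes the proof. ∎

### D. Proofs of the Corollaries

**Corollary IV.1.** The first inequality is Theorem III.4, applied to the side with the smaller budget. The second holds by definition.

If $\rho\ge16d$, then $\Lambda\le2/\rho\le1/8$, so Theorem III.5 applies with $\varepsilon=1/4$. It gives
$$
B=(2.5d+16)\Lambda\le37d/\rho .
$$
Part 2 of that theorem, with $h\to0$ slowly enough as $n\to\infty$, gives the final assertion.

If $\rho<16d$, a constant scaled permutation matrix has excess cost at most $1\le16d/\rho$. An optimal scaled permutation matrix has zero excess cost and jump at most $2\le32d/\rho$. Finally, every rule has excess cost at most one. ∎

**Corollary IV.2.** Theorem III.3 gives $E^*(c_\infty)\ge(1-o(1))d\Lambda$. For the upper bound, apply Theorem III.5 with
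$$
\varepsilon=\max\{d^{-1/2},\ 4d/\rho,\ 2\Lambda\}.
$$
Then $\varepsilon\to0$ and $4/\varepsilon\le4\sqrt d$. Hence $B=(1+o(1))d\Lambda$, uniformly over norms and admissible costs. ∎

**Corollary IV.3.** A feasible plan has total mass one, entries at most $1/n$, and at most $n\rho$ non-zero entries. Using Jensen's inequality for the lower bound, we get
$$
(n\rho)^{q-1}\le\sum_{ij}T_{ij}^{2-q}\le n^{q-1}.
$$
By (2) and the inequality $1-\rho^{q-1}\le(1-q)\ln\rho$, the function $H_q$ varies by at most $n^{q-1}\ln\rho$ over the feasible domain.

The minimum of $\ell_Z$ over that domain is $\mathrm{OPT}(Z)$. So for any feasible plan, its suboptimality in (1) and its excess over $\mathrm{OPT}(Z)$ differ by at most $\gamma n^{q-1}\ln\rho$. Both claims now follow from Corollary IV.1. ∎
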